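\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ball}{\mathbb{B}}

\title{The Optimal Convergence Rate of Aggregation-Broadcast\\ in Federated LoRA without Bounded Adapters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL) with Low-Rank Adaptation (LoRA), the server must turn many pairs of low-rank factors into one. Chen et al.\ modelled this step as an Aggregation-Broadcast Operator (ABO) and bounded the gradient of the global model, assuming bounded gradients and bounded adapters. Their bound has a term that does not vanish, and they do not obtain it for Sum-Product (SP) aggregation. We give a new condition on the operator, which both SP and Product-Sum (PS) aggregation satisfy at every rank. With bounded adapters it yields an $O(T^{-1/2})$ bound on the squared global gradient after $T$ steps. We then remove both boundedness assumptions. For $m$ heterogeneous clients with finite-variance noise, PS and SP with a balanced broadcast converge at the leading rate $D(LD\sigma^2/(mT))^{1/4}$. We prove that this rate is optimal in each parameter, among all randomized algorithms whose output has loss within a constant factor of the initial bound $D$. Finally, we show that the one-sided SVD broadcast has at best a logarithmic worst-case rate, and that SP can be slower than PS even when the SVD discards nothing.
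\end{abstract}

\section{Introduction}
Federated Learning lets clients train a common model without pooling their data \cite{fedavg}. For large models it is often combined with LoRA \cite{lora}, which freezes the pretrained weight $W_0\in\R^{d\times n}$ and trains
\begin{equation}
W=W_0+BA,\qquad B\in\R^{d\times r},\quad A\in\R^{r\times n}.
\end{equation}
With client losses $\cL_1,\dots,\cL_m$, the goal is to minimize $\cL(W_0+BA)$, where $\cL=\frac1m\sum_i\cL_i$. Clients take stochastic gradient steps on their own copies of $(B,A)$, and a server periodically merges the copies. We use the classification of merging rules due to Chen et al.\ \cite{source}.

\paragraph{Sum-Product-Type (SP) Aggregation Method.} The server forms $\frac1m\sum_iB_iA_i$ and returns factors of its rank-$r$ truncated SVD, as in FlexLoRA \cite{flexlora}.

\paragraph{Product-Sum-Type (PS) Aggregation Method.} The server returns the two averages $\frac1m\sum_iB_i$ and $\frac1m\sum_iA_i$.

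\paragraph{Other Aggregation Method.} Further rules correct the averaged factors \cite{lorafair}, or rotate the factors before averaging them \cite{fedrot}.

\paragraph{Motivation}
The main result of \cite{source}, its Strong Convergence Theorem, concerns any operator whose output is within $O(\eta)$ of the clients' factors, where $\eta$ is the learning rate. It states an $O(1/\sqrt T)$ bound on the time average of $\|\nabla_B\cL\|_F^2+\|\nabla_A\cL\|_F^2$, assuming that gradients and adapters stay bounded. However, the constant in that bound grows as $\eta$ decreases, and the condition admits operators that never move the model (Section~\ref{sec:quad}). This leaves three questions.
\begin{itemize}
\item Which condition on the operator makes the global model converge, and does SP satisfy it?
\item What is the best possible rate when boundedness is not assumed?
\item When do SP and PS differ in speed?
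\end{itemize}

\paragraph{Contribution}
All rates below refer to the squared gradient with respect to $(B,A)$, the criterion of \cite{source}.
\begin{itemize}
\item We require the error in the broadcast \emph{product} to be quadratic in the spread of the clients. This gives global convergence with no error floor and no gradient bound (Theorem~\ref{thm:bounded}). SP satisfies the requirement at every rank, with no spectral gap (Proposition~\ref{prop:ops}).
\item We remove the bound on the adapters. If the operator also controls the norm of its output, the leading rate is $(mT)^{-1/4}$ (Theorem~\ref{thm:main}). No similarity between client gradients is assumed.
\item We prove a matching lower bound for all randomized algorithms that keep the loss under control (Theorem~\ref{thm:lower}). To our knowledge this is the first oracle lower bound for the LoRA objective, even on one machine. It shows that the exponents in the deterministic and finite-variance bounds of \cite{wang} are optimal for such algorithms.
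\item We separate the operators. The one-sided SP broadcast studied in \cite{source} cannot beat $1/\log^2(mT)$ in the worst case (Theorem~\ref{thm:lower}). On a quadratic problem, balanced SP has rate $\Omega(T^{-1/2})$ while PS has rate $O(T^{-1})$ (Proposition~\ref{prop:sep}).
\end{itemize}

\paragraph{Paper organization} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:abo} describes the algorithm. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:example} compares SP with PS on an explicit example. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\paragraph{Federated Learning}
For globally smooth objectives, local SGD is analyzed by following the average of the local iterates and bounding their drift \cite{stich,yu,koloskova}. We use this technique, and the PS case of Theorem~\ref{thm:bounded} is essentially that analysis on a ball. The use of stopping times to cope with non-uniform smoothness follows Li et al.\ \cite{gensmooth}. Tight lower bounds for smooth nonconvex optimization are due to Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani}. Their hard function is a component of ours.

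\paragraph{LoRA}
The closest results without bounded adapters concern a single machine. Mu and Klabjan \cite{mu} proved the rate $O(1/\log T)$ for gradient descent. Wang, Liu and Lui \cite{wang} improved it to $O(T^{-1/2})$, that is, $O(\gamma^{-4})$ steps to reach gradient norm $\gamma$. They obtained $O(\gamma^{-8})$ for a normalized momentum method under finite variance, and $O(\gamma^{-6})$ under the additional hypothesis of mean-square smoothness. They also showed that plain SGD can have infinite expected gradient norm. We borrow their idea of summing the recursion for the adapter norm before applying Cauchy--Schwarz.

Shou and Lei \cite{shou} proved a high-probability rate $\widetilde O(T^{-1/4})$ for plain SGD on smooth sample losses, and $O(T^{-1/2})$ under a bounded-sublevel-set condition. They credit an $O(T^{-1/4})$ rate at fixed confidence under finite variance to an anonymous manuscript \cite{anon}, which we know only through their account. The exponent $1/4$ is thus known as a single-machine upper bound. We add local steps, general operators, the speedup in $m$, and the matching lower bound.

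\paragraph{LoRA-based Federated Learning}
Analyses that train both factors typically assume bounds or other regularity of the factors along the trajectory \cite{source,guo,ghiasvand,fedrot,fedas,fedpa}. Several keep the aggregation or reconstruction error as an additive term \cite{fedrot,qiao}, and \cite{fedpa} gives an $O(T^{-1/2})$ rate for a regularized joint objective. Other methods change the training scheme, for example by complementary masks \cite{cflora} or stochastic projections \cite{spra}. We keep ordinary local SGD on both factors. The second-order term that separates the two ways of averaging is well known; see \cite{gupta,tangent} for related decompositions. A balanced split of the singular values is used in \cite{fedmomentum} to stabilize training.

\section{Aggregation-Broadcast Operator}\label{sec:abo}
\paragraph{Notation} An \emph{adapter} is a pair $X=(B,A)$, where $r\le\min(d,n)$. Norms are Frobenius norms, $\|X\|^2=\|B\|^2+\|A\|^2$, and $\pi(X)=BA$. For $G\in\R^{d\times n}$ let $J(G,X)=(GA^\top,B^\top G)$. Set
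\[
f_i(Z)=\cL_i(W_0+Z)-\inf\cL_i,\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad F_i=f_i\circ\pi,\qquad F=f\circ\pi .
\]
Then $\nabla F_i(X)=J(\nabla f_i(\pi(X)),X)$ and $\|\nabla F\|^2=\|\nabla_B\cL\|^2+\|\nabla_A\cL\|^2$.

Training has $K$ rounds of $E$ local steps, so $T=KE$, and every client takes part in every round. In round $k$, client $i$ starts from the global adapter, $X_i^{k,0}=X^k$, and computes
\begin{equation}\label{eq:local}
X_i^{k,e+1}=X_i^{k,e}-\eta J(G_i^{k,e},X_i^{k,e}),\qquad 0\le e<E,
\end{equation}
where $G_i^{k,e}$ is a stochastic gradient of $f_i$ at $\pi(X_i^{k,e})$.

\begin{definition}[\textbf{Aggregation-Broadcast Operator} \cite{source}]
An ABO maps uploaded adapters $X_1,\dots,X_m$ to one adapter $X^+=(\mathcal P,\mathcal Q)$. The global adapter $X^{k+1}$ is its value on $X_1^{k,E},\dots,X_m^{k,E}$.
\end{definition}

For given uploads, we write
\[
\bar X=\frac1m\sum_iX_i,\qquad \bar Z=\frac1m\sum_i\pi(X_i),\qquad \cV=\frac1m\sum_i\|X_i-\bar X\|^2 .
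\]

\paragraph{SP-Type Aggregation-Broadcast.} Let $\tilde U\Sigma\tilde V^\top$ be a rank-$r$ truncated SVD of $\bar Z$. The \emph{one-sided} broadcast, used in \cite{source}, is $X^+=(\tilde U\Sigma,\tilde V^\top)$. The \emph{balanced} broadcast is $X^+=(\tilde U\Sigma^{1/2},\Sigma^{1/2}\tilde V^\top)$.

\paragraph{PS-Type Aggregation-Broadcast.} Here $X^+=\bar X$.

\section{Analysis}\label{sec:analysis}
\subsection{Assumption}
\begin{assumption}\label{as:smooth}
Each $\cL_i$ is bounded below and has an $L$-Lipschitz gradient, and $F_i(X^0)\le D$ for all $i$. Here $L,D>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
Given the past, the $m$ stochastic gradients of a step are independent and unbiased, and each has variance at most $\sigma^2$.
\end{assumption}
The next assumption is used only in Theorem~\ref{thm:bounded}.
\begin{assumption}\label{as:bounded}
Almost surely, all adapters $X^k$ and $X_i^{k,e}$ of the run have norm at most $\rho$.
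\end{assumption}
In the setting of \cite{source}, with clients sampling independently, one may take $\sigma=G$ and $\rho^2=C_A^2+C_B^2$, where $G$, $C_A$ and $C_B$ are the bounds assumed there. Throughout, we put
\[
\chi=1+\frac{\sigma^2}{ELD},\qquad \theta=1-\frac1E .
\]

\subsection{Convergence Results}
\subsubsection{Quadratic Convergence Condition}\label{sec:quad}
We first explain why a new condition is needed. In the notation of \cite{source}, the Strong Convergence Theorem gives the bound $4\sqrt{D(M+N)/T}$, and its proof takes $\eta=\sqrt{D/((M+N)T)}$. The definition of $M$ forces $M\eta\ge(R^2+G^2)/2$. The bound therefore equals $4(M+N)\eta\ge2(R^2+G^2)$ for every $T$.

A sharper proof cannot repair this. Take $m=E=d=n=r=1$, $W_0=0$, $\cL(W)=W^2/2$, exact gradients and $\eta\le1$. Let the operator always return $X^0=(1,1)$. Every upload is $(1-\eta,1-\eta)$, so the assumptions and both convergence conditions of \cite{source} hold with constants independent of $\eta$ and $T$. Yet $\|\nabla F(X^k)\|^2=2$ for all $k$. An error of first order in the step can cancel the step, so we ask for an error of second order.

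\begin{definition}[\textbf{Quadratic Convergence Condition}]
An ABO satisfies this condition with constant $\kappa\ge0$ if, for all uploads,
\begin{equation}\label{eq:Q}
\|\pi(X^+)-\pi(\bar X)\|\le\kappa\cV .
\end{equation}
\end{definition}
The condition restricts only the product. The broadcast factors may be far from every upload, as often happens after an SVD.

\begin{theorem}[\textbf{Convergence with Bounded Adapters}]\label{thm:bounded}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:bounded} and Eq.~\eqref{eq:Q} hold. Let $\ell=2L\rho^2+\sqrt{2LD}$ and $\eta=D/(T\Gamma)$, where
\[
\Gamma=\rho\sigma\sqrt{\frac{\ell D}{mT}}+\ell D\left[\frac4K+3\Big(\frac{\theta\chi}{K^2}\Big)^{1/3}+7\Big(\frac{\kappa\chi}{K}\Big)^{1/2}\right].
\]
Then
\[
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla F(X^k)\|^2\le8\Gamma .
\]
\end{theorem}
The proof is in Appendix~\ref{app:bounded}. For fixed $E$, the bound is $O(1/\sqrt T)$ with a constant independent of $\eta$ and $T$.

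\subsubsection{Norm Condition}
Without Assumption~\ref{as:bounded}, the operator must also avoid inflating the factors.

\begin{definition}[\textbf{Norm Condition}]
An ABO satisfies this condition with constant $\kappa\ge0$ if, for all uploads,
\begin{equation}\label{eq:N}
\|X^+\|^2\le\|\bar X\|^2+\kappa\cV .
\end{equation}
\end{definition}

\begin{theorem}[\textbf{Convergence without Boundedness}]\label{thm:main}
For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$ and with $1/c_\delta$ polynomial in $1/\delta$, such that the following holds. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} and Eqs.~\eqref{eq:Q} and~\eqref{eq:N} hold. Put $\omega=1+\|X^0\|^2\sqrt{L/D}$ and
\[
\varepsilon=\Big(\frac{\sigma^2}{LDmT}\Big)^{1/4}+\Big(\frac{\theta\chi}{K^2}\Big)^{1/6}+\Big(\frac{\kappa\chi}{K}\Big)^{1/3}+\Big(\frac{(m+\kappa)\chi}{K}\Big)^{1/2},
\qquad
\eta=\frac{c_\delta}{T\sqrt{LD}\,(\varepsilon+\omega\varepsilon^2)} .
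\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\max_{k\le K}F(X^k)\le\frac{8D}{\delta}
\qquad\text{and}\qquad
\frac1K\sum_{k=0}^{K-1}\|\nabla F(X^k)\|^2\le\frac{32}{\delta c_\delta}\sqrt{LD^3}\,(\varepsilon+\omega\varepsilon^2).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}. For $\sigma>0$ and large $K$, the leading term is of order $D(LD\sigma^2/(mT))^{1/4}$. It does not involve $\kappa$, $E$, the rank, the dimensions or $\|X^0\|$. A bound in expectation is impossible under these assumptions, even for one client \cite{wang}.

\subsubsection{Sufficient Condition for Convergence}
\begin{proposition}\label{prop:ops}
Every ABO with $\|\pi(X^+)-\bar Z\|\le\|\pi(\bar X)-\bar Z\|$ satisfies Eq.~\eqref{eq:Q} with $\kappa=1$. Moreover:
\begin{enumerate}
\item[(a)] PS satisfies Eqs.~\eqref{eq:Q} and~\eqref{eq:N} with $\kappa=0$;
\item[(b)] balanced SP satisfies Eqs.~\eqref{eq:Q} and~\eqref{eq:N} with $\kappa=1$;
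\item[(c)] one-sided SP satisfies Eq.~\eqref{eq:Q} with $\kappa=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
By bilinearity, $\bar Z-\pi(\bar X)=\frac1m\sum_i\pi(X_i-\bar X)$, whose norm is at most $\cV/2$. The triangle inequality gives the first claim, and (a) is immediate. Since $\pi(\bar X)$ has rank at most $r$, the Eckart--Young theorem shows that both SP operators meet the hypothesis of the first claim. Finally, the nuclear norm satisfies $2\|\pi(X)\|_*\le\|X\|^2$. Hence, for balanced SP,
\[
\|X^+\|^2=2\operatorname{tr}\Sigma\le2\|\bar Z\|_*\le\frac1m\sum_i\|X_i\|^2=\|\bar X\|^2+\cV.\qedhere
\]
\end{proof}
In particular, the SVD truncation error of SP never exceeds the aggregation error of PS on the same uploads, however small the rank is.

\subsubsection{Optimal Convergence Rate}
We now allow any randomized algorithm that adaptively queries weight matrices $W$ and receives a stochastic gradient with respect to the whole of $W$. A federated run in which all clients have the same loss is such an algorithm. It makes $mT$ queries, and the weights of $X^0,\dots,X^{K-1}$ are among them. Any other output can be counted as one more query.

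The adapter $(0,0)$ is stationary for every loss, however poor a model it gives, so a lower bound must exclude it. We ask only that $F(X)\le\Lambda D$ for an arbitrary constant $\Lambda$. Theorem~\ref{thm:main} guarantees this with $\Lambda=8/\delta$.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
For each $\Lambda\ge1$ there are $c,C>0$ with the following properties. Call an adapter $X$ \emph{admissible} if $F(X)\le\Lambda D$ and $W_0+\pi(X)$ is among the first $N$ queries.
\begin{enumerate}
\item[(a)] Let $L,D>0$, $\sigma\ge0$ and $N$ satisfy $\varepsilon_N:=N^{-1/2}+(\sigma^2/(LDN))^{1/4}\le c$. For every algorithm there is an instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, with $r=1$ and $\|X^0\|^2\le C\sqrt{D/L}$, on which, with probability at least $1/2$, every admissible $X$ has
\[
\|\nabla F(X)\|^2\ge c\sqrt{LD^3}\,\varepsilon_N
=c\left[D\Big(\frac{LD}{N}\Big)^{1/2}+D\Big(\frac{LD\sigma^2}{N}\Big)^{1/4}\right].
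\]
\item[(b)] Let $L=D=1$, $\sigma=0$ and $N\ge C$. For every algorithm there is such an instance on which, with probability at least $1/2$, every admissible $X=(B,A)$ with $\|A\|=1$ has
\[
\|\nabla F(X)\|^2\ge c/\log^2N .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The instance makes one entry of $BA$ large at every approximate stationary point of moderate loss. The factors are then large too, and they magnify the gradient of a hard problem placed in the same row and column. Part (a) holds for every factorization of the queried matrices, so rescaling $B$ against $A$ does not help.

\begin{corollary}[\textbf{Optimality of PS and Balanced SP}]
Fix $\sigma^2/(LD)>0$ and a sufficiently large constant upper bound on $\omega$. Let $K$ be at least a sufficiently large constant times $(mE)^3$. Then the best worst-case bound on the average squared gradient that can hold with probability $3/4$, together with $\max_kF(X^k)\le32D$, is
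\[
\Theta\left(D\Big(\frac{LD\sigma^2}{mT}\Big)^{1/4}\right),
\]
and both PS and balanced SP attain it.
\end{corollary}
\begin{proof}
In this range $\chi=O(1)$, and every term of $\varepsilon$ is $O((mT)^{-1/4})$. Apply Proposition~\ref{prop:ops} and Theorem~\ref{thm:main} with $\delta=1/4$, and Theorem~\ref{thm:lower}(a) with $\Lambda=32$ and $N=mT$.
\end{proof}

For $m=E=1$ and $\kappa=0$, we have $\varepsilon=O(\varepsilon_T)$ whenever $\varepsilon_T\le1$, so the two theorems match at every noise level. Reaching $\|\nabla F\|\le\gamma$ with loss $O(D)$ therefore takes
\[
\Theta\big(LD^3\gamma^{-4}+LD^5\sigma^2\gamma^{-8}\big)
\]
queries, for small $\gamma$ and constant success probability. Part (b) applies to one-sided SP, whose broadcasts have $\|A\|=1$ when $r=1$. Hence Eq.~\eqref{eq:N} cannot be dropped from Theorem~\ref{thm:main}.

\section{Example and Evaluation}\label{sec:example}
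Table~\ref{tab:rates} collects the rates. With bounded adapters, the bound for SP has an extra term of order $K^{-1/2}$. The following example shows that this term reflects the behavior of the algorithm, even at full rank.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Operator & Bounded adapters & No boundedness assumption\\
\midrule
PS & $O((mT)^{-1/2}+K^{-2/3})$ & $O((mT)^{-1/4}+K^{-1/3}+(m/K)^{1/2})$\\
Balanced SP & $O((mT)^{-1/2}+K^{-1/2})$ & $O((mT)^{-1/4}+K^{-1/3}+(m/K)^{1/2})$\\
One-sided SP & $O((mT)^{-1/2}+K^{-1/2})$ & $\Omega(1/\log^2(mT))$\\
Any algorithm & & $\Omega((mT)^{-1/4})$\\
\bottomrule
\end{tabular}
\caption{Average squared gradient for $K\ge m$, with the problem constants fixed and $\sigma>0$. The lower bounds concern adapters of loss $O(D)$.}
\label{tab:rates}
\end{table}

Let $m=d=n=r=2$, $E=1$, $W_0=0$ and $X^0=(I,I)$. The clients use exact gradients of
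\[
\cL_\pm(W)=\tfrac12\|W-\operatorname{diag}(1,-1)\pm S\|^2,\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]

\begin{proposition}\label{prop:sep}
For every $\eta\in(0,1/8]$, the average $\frac1T\sum_{k<T}\|\nabla F(X^k)\|^2$ is at least $\sqrt{2/T}$ under balanced SP and at most $8/(\eta T)$ under PS. Both runs satisfy Assumption~\ref{as:bounded} with $\rho=4$.
\end{proposition}
The proof is in Appendix~\ref{app:sep}. The slowdown arises because SP retains the product of each client's two increments. These products have a nonzero average even where the global gradient vanishes.

\section{Conclusion}
Two inequalities on the operator, one for the product and one for the norm, make federated LoRA converge without bounded gradients or adapters. PS and balanced SP satisfy both and attain the optimal leading rate. We assumed equal ranks and full participation. The lower bound uses rank one, high dimension and a nonzero initial product. We have not shown that the lower-order terms of Theorem~\ref{thm:main}, or its dependence on $\delta$, are optimal.

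\begin{thebibliography}{99}\small
\bibitem{source} X.~Chen, S.~Chen, O.~Tavallaie, N.~Tran, S.~Xiang, A.~Zomaya. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348, 2025.
\bibitem{anon} Anonymous. On the convergence of LoRA under generalized smoothness. Submitted to ICLR 2027, as cited in \cite{shou}.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023. arXiv:1912.02365.
\bibitem{flexlora} J.~Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. arXiv:2402.11505, 2024.
\bibitem{lorafair} J.~Bian, L.~Wang, L.~Zhang, J.~Xu. LoRA-FAIR: Federated LoRA fine-tuning with aggregation and initialization refinement. Preprint, 2024.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
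\bibitem{ghiasvand} S.~Ghiasvand, M.~Alizadeh, R.~Pedarsani. Decentralized low-rank fine-tuning of large language models. REALM Workshop, 2025.
\bibitem{guo} P.~Guo et al. Selective aggregation for low-rank adaptation in federated learning. ICLR, 2025.
\bibitem{gupta} S.~Gupta, S.~Shanker, A.~Sethi. Amortizing federated adaptation: Hypernetwork driven LoRA for personalized foundation models. arXiv:2606.06154, 2026.
\bibitem{lora} E.~Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem{fedpa} J.~Jeon et al. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, S.~Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{gensmooth} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.
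\bibitem{cflora} Y.~Ma, Q.~Chen, Z.~Fang, X.~Chen, Y.~Fang. CFLoRA: Federated fine-tuning of LLMs with complementary factors for error-free aggregation. arXiv:2609.33147, 2026.
\bibitem{spra} S.~Malekmohammadi, K.~Kuo, V.~Smith, G.~Farnadi. Stochastic projections and rank-aware learning rates for federated LoRA. arXiv:2611.13331, 2026.
\bibitem{fedavg} B.~McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{mu} S.~Mu, D.~Klabjan. On the convergence rate of LoRA gradient descent. ICML, 2026. arXiv:2512.18248.
\bibitem{qiao} P.~Qiao et al. Align before aggregation: Basis-consistent federated LoRA under heterogeneous ranks. arXiv:2611.07598, 2026.
\bibitem{shou} C.~Shou, Y.~Lei. High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649, 2026.
\bibitem{stich} S.~Stich. Local SGD converges fast and communicates little. ICLR, 2019.
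\bibitem{wang} R.~Wang, C.~Liu, J.~C.~S.~Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
\bibitem{fedas} X.~Xu, B.~Xiao, S.~Qin, G.~Feng, T.~Quek. Rethinking factor sharing in federated LoRA: A rank-aware adaptive approach. arXiv:2608.09742, 2026.
\bibitem{fedmomentum} P.~Yan et al. FedMomentum: Preserving LoRA training momentum in federated fine-tuning. arXiv:2603.08014, 2026.
\bibitem{yu} H.~Yu, S.~Yang, S.~Zhu. Parallel restarted SGD with faster convergence and less communication. AAAI, 2019.
\bibitem{fedrot} H.~Zhang, D.~Kim, S.~Cha, H.~Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638, 2026.
\bibitem{tangent} On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Additional Notation}
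Let $s=\eta T$, so that $\eta E=s/K$. For a radius $\rho\ge\|X^0\|$, put
\[
\Ball=\{X:\|X\|\le\rho\},\qquad \ell=2L\rho^2+\sqrt{2LD},\qquad
\nu(X)=11\frac{s^2}{K^2}\rho^2\Big(LF(X)+\frac{\sigma^2}{E}\Big).
\]
We write $\Ex_k$ for expectation given the history at the start of round $k$, and we omit $k$ from quantities inside that round. Let $I_e$ be the indicator that $X_i^j\in\Ball$ for all $i$ and all $j\le e$. Define
\[
\bar X^e=\frac1m\sum_iX_i^e,\qquad
\bar g^e=\frac1m\sum_i\nabla F_i(X_i^e),\qquad
S_i^e=\sum_{j<e}I_j(X_i^{j+1}-X_i^j),\qquad
U_e=\frac1m\sum_i\|S_i^e\|^2 .
\]
Thus $S_i^e$ is the displacement of client $i$, frozen once some client has left $\Ball$. When $I_e=1$,
\begin{equation}\label{eq:split}
U_e=\|\bar X^e-X^k\|^2+\frac1m\sum_i\|X_i^e-\bar X^e\|^2 .
\end{equation}
In particular, the uploads satisfy $\cV\le U_E$ when $I_E=1$.

\subsection{Key lemmas}
Both lemmas use only Assumptions~\ref{as:smooth} and~\ref{as:noise}. They are proved in Appendix~\ref{app:lemmas}.

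\begin{lemma}\label{lem:geom}
For $X,X'\in\Ball$ and $H>0$:
\begin{enumerate}
\item[(a)] $\|\nabla F_i(X)\|^2\le2L\rho^2F_i(X)$ and $\|\nabla F(X)\|^2\le2L\rho^2F(X)$;
\item[(b)] $\|\nabla F_i(X)-\nabla F_i(X')\|\le\ell\|X-X'\|$;
\item[(c)] $|F(X)-F(X')|\le\ell\|\pi(X)-\pi(X')\|$;
\item[(d)] the function $\min(f,H)$ is $\sqrt{2LH}$-Lipschitz on $\R^{d\times n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
If $X^k\in\Ball$ and $4s\ell\le K$, then $\Ex_kU_e\le\nu(X^k)$ for $0\le e\le E$, and
\begin{multline}\label{eq:round}
\Ex_k\Big[I_EF(\bar X^E)+\frac{s}{4K}I_E\|\nabla F(X^k)\|^2+\frac\eta4\sum_{e<E}I_e\|\bar g^e\|^2\Big]\\
\le F(X^k)+\frac{s^2\ell\rho^2\sigma^2}{2mTK}+\frac{\theta s\ell^2}{2K}\nu(X^k).
\end{multline}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
Here $s=D/\Gamma$, so $4s\ell\le K$. By Assumption~\ref{as:bounded}, every $I_e$ equals $1$. Lemma~\ref{lem:geom}(c) and Eq.~\eqref{eq:Q} give $F(X^{k+1})\le F(\bar X^E)+\kappa\ell U_E$.

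Suppose that $\Ex F(X^k)\le2D$. Since $2L\rho^2\le\ell$, we have $\Ex\nu(X^k)\le11s^2\ell D\chi/K^2$. Lemma~\ref{lem:round} then yields
\[
\Ex F(X^{k+1})+\frac{s}{4K}\Ex\|\nabla F(X^k)\|^2
\le\Ex F(X^k)+\frac DK\left[\frac{s^2\ell\rho^2\sigma^2}{2mTD}+\frac{11\theta\chi(s\ell)^3}{2K^2}+\frac{11\kappa\chi(s\ell)^2}{K}\right].
\]
By the definition of $\Gamma$, the bracket is at most $\frac12+\frac{11}{54}+\frac{11}{49}<1$. Induction gives $\Ex F(X^k)\le D+kD/K\le2D$, so the inequality holds in every round. Summing it and using $F\ge0$, we get $\frac{s}{4K}\sum_{k<K}\Ex\|\nabla F(X^k)\|^2\le2D$. This is the claim, because $8D/s=8\Gamma$. \qed

\subsection{Proof of lemmas}\label{app:lemmas}
\subsubsection{Proof of Lemma~\ref{lem:geom}}
A gradient step of length $1/L$ applied to the nonnegative $L$-smooth functions $f_i$ and $f$ shows that $\|\nabla f_i\|^2\le2Lf_i$ and $\|\nabla f\|^2\le2Lf$. Together with $\|J(G,X)\|\le\|G\|\|X\|$, this gives (a). Along any line with unit speed, $\min(f,H)$ is locally Lipschitz. Almost everywhere, its derivative is either zero or the derivative of $f$ at a point where $f\le H$. This gives (d).

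The map $\pi$ sends $\Ball$ into the convex set $\{Z:\|Z\|\le\rho^2/2\}$. On that set,
\[
\|\nabla f_i(Z)\|\le\|\nabla f_i(\pi(X^0))\|+L\rho^2\le\sqrt{2LD}+L\rho^2,
\]
which gives (c). The derivative of $\pi$ at $X$ has operator norm at most $\|X\|$, so $\pi$ is $\rho$-Lipschitz on $\Ball$. Now write
\[
\nabla F_i(X)-\nabla F_i(X')=J\big(\nabla f_i(\pi(X))-\nabla f_i(\pi(X')),X\big)+J\big(\nabla f_i(\pi(X')),X-X'\big).
\]
The two terms have norms at most $L\rho^2\|X-X'\|$ and $(\sqrt{2LD}+L\rho^2)\|X-X'\|$. This gives (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:round}}
Write the step in Eq.~\eqref{eq:local} as $-\eta(\nabla F_i(X_i^e)+\zeta_i^e)$. Given the past, the $\zeta_i^e$ are independent and centered. When $I_e=1$, each has second moment at most $\rho^2\sigma^2$.

\emph{Drift.} By Cauchy--Schwarz and the orthogonality of martingale increments,
\[
\Ex_k\|S_i^e\|^2\le2\eta^2E\sum_{j<e}\Ex_k\big[I_j\|\nabla F_i(X_i^j)\|^2\big]+2\eta^2E\rho^2\sigma^2 .
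\]
Lemma~\ref{lem:geom} gives $I_j\|\nabla F_i(X_i^j)\|^2\le2\ell^2\|S_i^j\|^2+4L\rho^2F_i(X^k)$. Averaging over $i$ and using $\eta E\ell\le1/4$, we find
\[
\Ex_kU_e\le\tfrac14\max_{j<e}\Ex_kU_j+\tfrac8{11}\nu(X^k).
\]
Since $U_0=0$ and $\frac14+\frac8{11}<1$, induction proves the first claim.

\emph{Descent.} Suppose that $I_e=1$, and let $\Delta=\bar X^{e+1}-\bar X^e$. Consider the quadratic model
\[
Q_e=F(\bar X^e)+\langle\nabla F(\bar X^e),\Delta\rangle+\frac\ell2\|\Delta\|^2 .
\]
By Lemma~\ref{lem:geom}(a), $Q_e\ge F(\bar X^e)-\|\nabla F(\bar X^e)\|^2/(2\ell)\ge0$ for every value of $\Delta$. If also $I_{e+1}=1$, then $F(\bar X^{e+1})\le Q_e$, by smoothness on the convex set $\Ball$. Thus in all cases
\[
I_{e+1}F(\bar X^{e+1})\le I_eQ_e .
\]
This inequality also covers the step that leaves $\Ball$, which is why second moments of the noise suffice.

When $I_e=1$, the expectation of $Q_e$ given the past is at most
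\[
F(\bar X^e)-\frac\eta2\|\nabla F(\bar X^e)\|^2-\frac\eta2(1-\eta\ell)\|\bar g^e\|^2+\frac\eta2\|\nabla F(\bar X^e)-\bar g^e\|^2+\frac{\eta^2\ell\rho^2\sigma^2}{2m}.
\]
By Lemma~\ref{lem:geom}(b),
\begin{align*}
\|\nabla F(\bar X^e)-\bar g^e\|^2&\le\frac{\ell^2}{m}\sum_i\|X_i^e-\bar X^e\|^2,\\
\|\nabla F(\bar X^e)\|^2&\ge\tfrac12\|\nabla F(X^k)\|^2-\ell^2\|\bar X^e-X^k\|^2 .
\end{align*}
Combining these with Eq.~\eqref{eq:split} and $\eta\ell\le1/4$, we obtain
\[
\Ex_k\Big[I_{e+1}F(\bar X^{e+1})+\frac\eta4I_e\big(\|\nabla F(X^k)\|^2+\|\bar g^e\|^2\big)\Big]
\le\Ex_k[I_eF(\bar X^e)]+\frac{\eta\ell^2}{2}\Ex_kU_e+\frac{\eta^2\ell\rho^2\sigma^2}{2m}.
\]
Sum over $e<E$, and use $I_e\ge I_E$, $U_0=0$, $\eta(E-1)=\theta s/K$ and $\eta^2E=s^2/(TK)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Set
\[
H=\frac{8D}{\delta},\qquad \rho^2=\frac{64\|X^0\|^2}{\delta}+\frac{2^{13}sD}{\delta^2},\qquad
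\bar\nu=11\frac{s^2}{K^2}\rho^2\Big(LH+\frac{\sigma^2}{E}\Big).
\]

\paragraph{Step 1: the learning rate.} We claim that, for small enough $c_\delta$,
\begin{gather}
4s\ell\le K,\qquad 16(m+1+\kappa)K\bar\nu\le\delta\rho^2,\label{eq:c1}\\
\frac{s^2\ell\rho^2\sigma^2}{2mT}+\frac{\theta s\ell^2\bar\nu}{2}+\kappa K\sqrt{2LH}\,\bar\nu\le D.\label{eq:c2}
\end{gather}
Let $\lambda=s\sqrt{LD}=c_\delta/(\varepsilon+\omega\varepsilon^2)$ and $\mu=\lambda(\omega+\lambda)$. Then $\lambda^2\le\mu$ and $\mu\varepsilon^2\le c_\delta+c_\delta^2$. With $\lesssim$ hiding factors polynomial in $1/\delta$, we have
\[
\rho^2\lesssim\sqrt{D/L}\,(\omega+\lambda),\qquad \ell\lesssim\sqrt{LD}\,(\omega+\lambda),\qquad \bar\nu\lesssim\lambda^2\chi\rho^2/K^2 .
\]
It follows that
\[
\frac{s\ell}{K}\lesssim\frac\mu K\le\mu\varepsilon^2,\qquad
\frac{(m+1+\kappa)K\bar\nu}{\rho^2}\lesssim\frac{(m+\kappa)\chi\lambda^2}{K}\le\mu\varepsilon^2 .
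\]
The left side of Eq.~\eqref{eq:c2}, divided by $D$, is
\[
\lesssim\frac{\mu^2\sigma^2}{LDmT}+\frac{\theta\chi\mu^3}{K^2}+\frac{\kappa\chi\lambda\mu}{K}
\le(\mu\varepsilon^2)^2+(\mu\varepsilon^2)^3+(\mu\varepsilon^2)^{3/2}.
\]
This proves the claim.

\paragraph{Step 2: stopping.} Let $\alpha_0=1$. With $I_E$ taken from round $k$, define
\[
\beta_k=\alpha_kI_E,\qquad
\alpha_{k+1}=\beta_k\,\mathbf 1\{F(X^{k+1})\le H,\ \|X^{k+1}\|\le\rho/2\}.
\]
If $\alpha_k=1$, then $\|X^k\|\le\rho/2$ and $\nu(X^k)\le\bar\nu$. If $\alpha_K=0$, then one of the following events occurs for some $k<K$:
\begin{gather*}
\cE_1^k=\{\beta_k=1,\ F(X^{k+1})>H\},\qquad
\cE_2^k=\{\alpha_k=1,\ \beta_k=0\},\\
\cE_3^k=\{\beta_k=1,\ \|X^{k+1}\|>\rho/2\}.
\end{gather*}
We bound $p_j=\sum_{k<K}\Prob(\cE_j^k)$ for $j=1,2,3$.

\paragraph{Step 3: the loss.} By Lemma~\ref{lem:geom}(d) and Eq.~\eqref{eq:Q},
\[
\alpha_{k+1}F(X^{k+1})+H\mathbf 1_{\cE_1^k}\le\beta_k\min(F(X^{k+1}),H)\le\beta_kF(\bar X^E)+\alpha_k\kappa\sqrt{2LH}\,U_E .
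\]
Multiply Eq.~\eqref{eq:round} by $\alpha_k$, combine it with this inequality, take expectations and sum over $k$. The terms $\Ex[\alpha_kF(X^k)]$ telescope, and Eq.~\eqref{eq:c2} gives
\begin{equation}\label{eq:budget}
Hp_1+\frac{s}{4K}\sum_{k<K}\Ex\big[\beta_k\|\nabla F(X^k)\|^2\big]+\frac\eta4\sum_{k<K}\sum_{e<E}\Ex\big[\alpha_kI_e\|\bar g^e\|^2\big]\le2D .
\end{equation}
In particular, $p_1\le\delta/4$.

\paragraph{Step 4: local exits.} On $\cE_2^k$, consider the first step at which a client leaves $\Ball$. That client is then at distance more than $\rho/2$ from $X^k$, and its displacement $S_i^e$ is frozen afterwards. Hence $mU_E>\rho^2/4$. Markov's inequality gives $p_2\le4mK\bar\nu/\rho^2$.

\paragraph{Step 5: the global norm.} Let $\bar S=\frac1m\sum_iS_i^E$. Then $\|\bar S\|^2\le U_E$ and $\Ex_k\bar S=-\eta\sum_{e<E}\Ex_k[I_e\bar g^e]$. By Eq.~\eqref{eq:N},
\[
\alpha_{k+1}\|X^{k+1}\|^2+\frac{\rho^2}{4}\mathbf 1_{\cE_3^k}\le\beta_k\|X^{k+1}\|^2\le\alpha_k\big(\|X^k+\bar S\|^2+\kappa U_E\big).
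\]
Since $2\|X^k\|\le\rho$ when $\alpha_k=1$, the right side has expectation at most
\[
\Ex[\alpha_k\|X^k\|^2]+\rho\eta\sum_{e<E}\Ex[\alpha_kI_e\|\bar g^e\|]+(1+\kappa)\bar\nu .
\]
Cauchy--Schwarz over all $T$ steps and Eq.~\eqref{eq:budget} give $\eta\sum_{k,e}\Ex[\alpha_kI_e\|\bar g^e\|]\le\sqrt{8sD}$. Summing over $k$, we obtain
\[
p_3\le\frac{4\|X^0\|^2}{\rho^2}+\frac{4\sqrt{8sD}}{\rho}+\frac{4(1+\kappa)K\bar\nu}{\rho^2}.
\]
The choice of $\rho$ and Eq.~\eqref{eq:c1} now give $p_2+p_3\le\delta/16+\delta/8+\delta/4<\delta/2$.

\paragraph{Step 6: conclusion.} We have shown that $\Prob(\alpha_K=0)\le3\delta/4$. By Eq.~\eqref{eq:budget} and Markov's inequality,
\[
\frac1K\sum_{k<K}\beta_k\|\nabla F(X^k)\|^2\le\frac{32D}{\delta s}
\]
except with probability $\delta/4$. If $\alpha_K=1$, then all $\beta_k$ equal $1$ and all $F(X^k)$ are at most $H$. Substituting the value of $s$ proves Eq.~\eqref{eq:main}. \qed

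\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following published result.

\begin{lemma}[{\cite[Lemmas 2, 6 and 7]{arjevani}}]\label{lem:hard}
There is a numerical constant $\varsigma$ such that, for every integer $\tau\ge4$ and every $p\in(0,1]$, there are a dimension $q$ and a random function $\hat h:\R^q\to\R$, with an unbiased stochastic gradient oracle, satisfying the following.
\begin{enumerate}
\item[(i)] $\nabla\hat h$ is $155$-Lipschitz, and $\hat h(x)\ge\hat h(0)-12\tau+\|x\|^2/10$ for all $x$.
\item[(ii)] The oracle has variance at most $\varsigma^2/p$, and it is exact if $p=1$.
\item[(iii)] For every randomized algorithm, with probability at least $1/2$, we have $\|\nabla\hat h\|\ge1/2$ at each of the first $(\tau-\log4)/(2p)$ queries.
\end{enumerate}
\end{lemma}
The growth bound in (i) follows from the definition of $\hat h$ in \cite{arjevani}. It is the sum of $\|x\|^2/10$ and a chain function composed with a map that fixes $0$, and the chain function never falls more than $12\tau$ below its value at $0$.

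\paragraph{Step 1: scaling.} It suffices to treat $L=D=1$. Indeed, replace a loss $f(W)$ by $Df(\sqrt{L/D}\,W)$ and multiply adapters by $(D/L)^{1/4}$. This multiplies the smoothness constant by $L$, the loss by $D$, the variance by $LD$, and $\|\nabla F\|^2$ by $\sqrt{LD^3}$.

Let $g=c_1\varepsilon_N$, where $c_1\le1$ is a small numerical constant. Apply Lemma~\ref{lem:hard} with
\[
\tau=\Big\lfloor\frac{1}{29760g^2}\Big\rfloor,\qquad p=\min\Big\{1,\frac{8\varsigma^2g^2}{\sigma^2}\Big\},
\]
where $p=1$ if $\sigma=0$, and set
\[
h(x)=620g^2\Big(\hat h\Big(\frac{x}{310g}\Big)-\inf\hat h\Big).
\]
Then $\nabla h(x)=2g\nabla\hat h(x/(310g))$. So $h$ is $1$-smooth, its rescaled oracle has variance at most $\sigma^2/2$, and
\[
\inf h=0,\qquad h(0)\le\frac14,\qquad h(x)\ge\frac{\|x\|^2}{1550}-\frac14 .
\]
For $\varepsilon_N\le1$ and small $c_1$, we have $\tau\ge4$, and $(\tau-\log4)/(2p)$ is at least a numerical constant times $g^{-2}+\sigma^2g^{-4}$. According to which term of $\varepsilon_N$ is larger, either $g^{-2}\ge N/(4c_1^2)$ or $\sigma^2g^{-4}\ge N/(16c_1^4)$. We can therefore fix $c_1$ so that, with probability at least $1/2$, $\|\nabla h\|\ge g$ at the first $2N$ queries of any given algorithm.

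Put $Y=40\sqrt{\Lambda+1}$. Then $h(x)\le\Lambda$ implies $\|x\|\le Y$.

\paragraph{Step 2: the instance.} Let $R\ge Y$, and let $\psi:[Y,R]\to(0,\frac12]$ be a $\frac12$-Lipschitz function with $\int_Y^R\psi\le\frac14$. We choose $R$ and $\psi$ separately for parts (a) and (b). Extend $\psi$ by the constant $\psi(Y)$ for $w<Y$, and by $(\psi(R)-(w-R)/2)_+$ for $w>R$. Define
\[
w_*=Y+2\sqrt\Lambda,\qquad \varphi(w)=\int_w^\infty\psi(t)\,dt+\frac14(w_*-w)_+^2 .
\]
The function $\varphi$ is $1$-smooth, with $\inf\varphi=0$ and $\varphi(w_*)\le\frac14+\psi(R)^2\le\frac12$. Also $\varphi(w)>\Lambda$ for $w<Y$, and $|\varphi'|\ge\psi$ everywhere.

Let $d=n=q+1$ and $W_0=0$, and index rows and columns from $0$. For a matrix $W$, write $w=W_{00}$, $x=(W_{j0})_{j\ge1}$ and $y=(W_{0j})_{j\ge1}$. Every client has the loss
\[
f(W)=\varphi(w)+h(x)+h(y).
\]
The three summands depend on disjoint entries, so $f$ is $1$-smooth and $\inf f=0$. A stochastic gradient of $f$ uses $\varphi'$ and two independent calls to the oracle of $h$, so its variance is at most $\sigma^2$. Take $X^0=(\sqrt{w_*}\,e_0,\sqrt{w_*}\,e_0^\top)$, where $e_0$ is the coordinate vector of index $0$. Then $F(X^0)\le1$ and $\|X^0\|^2=2w_*$.

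An algorithm making $N$ queries to $f$ induces one making $2N$ queries to $h$. Hence, with probability at least $1/2$, all of its first $N$ queries satisfy
\begin{equation}\label{eq:hardevent}
\|\nabla h(x)\|\ge g\qquad\text{and}\qquad\|\nabla h(y)\|\ge g .
\end{equation}
By averaging, this also holds for some fixed realization of $h$. We work on this event from now on.

\paragraph{Step 3: admissible adapters.} Write $B=(b_0,b)^\top$ and $A=(a_0,a)$ with $a,b\in\R^q$. Then $w=a_0b_0$, $x=a_0b$ and $y=b_0a$. Let $X=(B,A)$ be admissible and put $\gamma=\|\nabla F(X)\|$. From $F(X)\le\Lambda$ we get
\begin{equation}\label{eq:level}
w\ge Y,\qquad\|x\|\le Y,\qquad\|y\|\le Y .
\end{equation}
Since $\nabla_bF=a_0\nabla h(x)$ and $\nabla_aF=b_0\nabla h(y)$, Eq.~\eqref{eq:hardevent} gives
\begin{equation}\label{eq:small}
|a_0|\le\gamma/g,\qquad|b_0|\le\gamma/g .
\end{equation}
The remaining derivatives are $\partial_{b_0}F=a_0\varphi'(w)+\langle a,\nabla h(y)\rangle$ and $\partial_{a_0}F=b_0\varphi'(w)+\langle b,\nabla h(x)\rangle$. Therefore
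\[
w\varphi'(w)=b_0\,\partial_{b_0}F-\langle a,\nabla_aF\rangle=a_0\,\partial_{a_0}F-\langle b,\nabla_bF\rangle ,
\]
and so
\begin{equation}\label{eq:euler}
w\psi(w)\le\gamma\min\{|b_0|+\|a\|,\ |a_0|+\|b\|\}.
\end{equation}

\paragraph{Step 4: part (a).} Choose
\[
\gamma_0=\sqrt{g/32},\qquad R=\frac{\gamma_0^2}{g^2}=\frac1{32g},\qquad
\psi(w)=\frac{\gamma_0}{\sqrt w}+\frac{\gamma_0^2Y}{gw^2}\quad(Y\le w\le R).
\]
If $c$ is small enough in terms of $\Lambda$, then $R\ge Y$. Since $g\le1$ and $Y\ge40$, both $\psi$ and $|\psi'|$ are at most $1/2$. Moreover $\int_Y^R\psi\le2\gamma_0\sqrt R+\gamma_0^2/g=3/32$. So this choice is allowed in Step 2.

Suppose that $\gamma<\gamma_0$. By Eqs.~\eqref{eq:level} and~\eqref{eq:small}, $Y\le w<R$. The conclusions of Step 3 are symmetric in the two factors, so we may assume $|b_0|\le|a_0|$. Then
\[
|b_0|\le\sqrt w,\qquad\|a\|=\frac{\|y\|\,|a_0|}{w}\le\frac{Y\gamma}{gw}.
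\]
Now Eq.~\eqref{eq:euler} gives
\[
\psi(w)\le\frac{\gamma}{\sqrt w}+\frac{\gamma^2Y}{gw^2}<\psi(w),
\]
a contradiction. Hence $\gamma^2\ge g/32=c_1\varepsilon_N/32$.

\paragraph{Step 5: part (b).} Here $g=c_1N^{-1/2}$. Choose $R=1/g$ and $\psi(w)=1/(4w\log R)$ on $[Y,R]$. This choice is allowed in Step 2 once $N$ is large enough that $R\ge Y$.

Let $\|A\|=1$. We may assume $\gamma\le1$, since otherwise there is nothing to prove. As $|a_0|\le1$, we have $Y\le w\le|b_0|\le\gamma/g\le R$. Also $\|a\|=\|y\||a_0|/w\le|a_0|$, so $a_0^2\ge1/2$ and $\|b\|=\|x\|/|a_0|\le\sqrt2\,Y$. By Eq.~\eqref{eq:euler},
\[
\frac1{4\log R}\le\gamma(1+\sqrt2\,Y).
\]
Since $R=\sqrt N/c_1$, this proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
\emph{Balanced SP.} Suppose that the global product is $W=\operatorname{diag}(u,v)$ with $u,v\ge0$. Then $BB^\top=A^\top A=W$. The client gradients are $G_\pm=\bar G\pm S$, where $\bar G=\operatorname{diag}(u-1,v+1)$. The uploaded products are
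\[
W-\eta(WG_\pm+G_\pm W)+\eta^2G_\pm WG_\pm .
\]
Nothing is truncated, and $SWS=\operatorname{diag}(v,u)$. The next global product is therefore $\operatorname{diag}(u',v')$, with
\[
u'=u(1-\eta(u-1))^2+\eta^2v,\qquad v'=v(1-\eta(v+1))^2+\eta^2u .
\]
Initially $u=v=1$. If $1\le u\le2$ and $0\le v\le1$, then $\eta\le1/8$ gives
\[
1\le u-4\eta(u-1)\le u'\le u-\eta(u-1)+\eta^2\le2,\qquad 0\le v'\le(1-\eta)v+\eta/4 .
\]
So these ranges are preserved, and so is the inequality $v\le1/2$ once it holds. Furthermore,
\[
\|\nabla F\|^2=2u(u-1)^2+2v(v+1)^2\ge2v(v+1),\qquad v'\ge v-2\eta v(v+1)+\eta^2,
\]
whence $\eta\|\nabla F\|^2\ge v-v'+\eta^2$. If $v\le1/2$ after $T$ rounds, summation shows that the average squared gradient is at least $1/(2\eta T)+\eta\ge\sqrt{2/T}$. Otherwise $v>1/2$ in every round, and the average is at least $3/2\ge\sqrt{2/T}$.

\emph{PS.} With $E=1$, PS is gradient descent on $F$. Its iterates are $B=A=\operatorname{diag}(1,z_k)$, where $z_0=1$ and $z_{k+1}=z_k(1-\eta(z_k^2+1))$. Thus $0\le z_k\le(1-\eta)^k$, and $\|\nabla F(X^k)\|^2=2z_k^2(z_k^2+1)^2\le8(1-\eta)^{2k}$. These terms sum to at most $8/\eta$.

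In both runs $\|X^k\|^2\le6$ and $\|G_\pm\|^2\le7$. So every upload has norm at most $(1+\sqrt7/8)\sqrt6<4$. \qed

\end{document}
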